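\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Integrability of Guided Bridge Weights on Lie Groups and Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Integrability of Guided Bridge Weights}
\institute{}
\maketitle

\begin{abstract}
Jensen, Joshi and Sommer represent the Brownian bridge on a Lie group by a distance-guided process with a weight that converges in $L^1$. We prove convergence in $L^\alpha$ for every $\alpha<2$, on every connected Lie group with a left-invariant metric and on every complete manifold with Ricci curvature bounded below. The threshold $2$ is optimal whenever the space is not contractible. On every compact space of dimension $d$ the weight has infinite variance, and its second moment truncated at level $\lambda$ has order $(\log\lambda)^d$. Consequently, the importance sampling estimate of the heat kernel from $n$ paths is asymptotically normal with error of exact order $n^{-1/2}(\log n)^{d/2}$. This applies to every left-invariant metric on $\SO(3)$.
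\end{abstract}

\section{Introduction}

A guided bridge sampler simulates a tractable process $Y$ in place of a conditioned diffusion $X$, and corrects the difference by a weight. Its accuracy depends on the integrability of that weight. For Brownian motion on a Lie group, Jensen, Joshi and Sommer \cite[Theorem 1]{JJS} guide by the gradient of the squared distance, following Delyon and Hu \cite{DH}. They derive
\[
\E[F(X)\mid X_T=v]=C\,\E[F(Y)\varphi_T]
\]
from the $L^1$ convergence of weights $\varphi_t$ as $t\uparrow T$.

The process $Y$ is Thompson's Fermi bridge, and $\varphi_t$ occurs in his heat kernel formula \cite{Th}. The scheme is developed for manifolds in \cite{JS} and for homogeneous spaces in \cite{JHJS}. Corstanje et al.\ \cite{CMSS} prove equivalence of laws on compact manifolds for a guiding term built from a heat kernel. These results concern first moments of the weights. For equations in $\R^d$ with state-dependent noise, Ruzayqat and Awadelkarim \cite{RA} show that Delyon--Hu weights can have infinite variance, and construct other proposals with bounded weights. We know of no earlier result that determines the higher moments of $\varphi_T$ in the presence of a cut locus.

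We show that $L^1$ can be replaced by $L^\alpha$ for all $\alpha<2$, that this threshold is sharp, and how the second moment diverges. In the compact case, neither the threshold nor the order of divergence depends on the metric, the endpoints or $T$. The main tool is an exact identity: weighting $Y$ by the \emph{square} of $\varphi_t$ and reversing time gives a diffusion that is repelled from $v$.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:is} derives the rate of importance sampling and treats $\SO(3)$.

\section{Notation and Background}\label{sec:background}

\subsubsection{Lie Groups and Manifolds}
Let $M$ be a complete connected Riemannian manifold without boundary, of dimension $d\ge1$, with volume measure $\dd x$. Fix $v\in M$ and put
\[
r=\dist(\cdot,v),\qquad f=\tfrac12r^2,\qquad h_z=\tfrac12\dist(\cdot,z)^2,\qquad \cB_\delta=\{r<\delta\}.
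\]
The cut locus $\Cut(v)$ is a closed null set, on which we set $\nabla f=0$ and $\Delta f=0$. Elsewhere $f$ is smooth and $|\nabla f|^2=2f$. There are $c_0>0$ and $\delta_0>0$, the latter smaller than the injectivity radius at $v$, such that
\begin{equation}\label{eq:local}
|\Delta f-d|\le 2c_0r^2\quad\text{on }\cB_{\delta_0}.
\end{equation}
Our only assumption is the growth condition used in \cite{JJS,Th}, namely that $\Delta f$ is bounded above by an affine function of $r^2$. By \eqref{eq:local}, it can be written as
\begin{equation}\label{eq:growth}
\Delta f\le d+ar^2\quad\text{for some }a\ge0 .
\end{equation}
By Laplacian comparison, \eqref{eq:growth} holds if the Ricci curvature is bounded below. It therefore holds on every compact manifold, and on every connected Lie group $G$ with a left-invariant metric.

We write $C,c$ for positive constants that may change from line to line. The symbol $\asymp$ means that a ratio is bounded above and below by such constants.

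\subsubsection{Brownian Motion}
Let $\Pb_x$ be the law of the diffusion $X$ with generator $\frac12\Delta$ started at $x$, and let $p_t(x,y)$ be its symmetric transition density. On $G$, take an orthonormal left-invariant frame $V_1,\dots,V_d$. Then $\Delta=\sum_iV_i^2-V_0$ for a left-invariant field $V_0$ \cite{Liao}, and $X$ solves $\dd X_t=-\frac12V_0(X_t)\,\dd t+V_i(X_t)\circ\dd B^i_t$.

\subsubsection{Riemannian Brownian Bridges}
The law $\Pb^T_{x,v}$ of the bridge on $C([0,T],M)$ is determined by
\begin{equation}\label{eq:bridge}
\frac{\dd\Pb^T_{x,v}}{\dd\Pb_x}\Big|_{\cF_t}=\frac{p_{T-t}(X_t,v)}{p_T(x,v)},\qquad t<T;
\end{equation}
see \cite{Hsu}. The guided scheme replaces $p_t(\cdot,v)$ by $q_t=(2\pi t)^{-d/2}e^{-f/t}$.

\section{Integrability of the Bridge Weights}\label{sec:main}

The guided process $Y$ starts at $x$ and has generator $\frac12\Delta-\nabla f/(T-t)$ for $t<T$. We denote its law by $\Qb^T_x$ and the corresponding expectation by $\E^T_x$. On $G$ it solves the equation of \cite{JJS},
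\begin{equation}\label{eq:guided}
\dd Y_t=-\tfrac12V_0(Y_t)\,\dd t+V_i(Y_t)\circ\Big(\dd B^i_t-\frac{V_if(Y_t)}{T-t}\,\dd t\Big).
\end{equation}
The noise is smooth and nondegenerate and the drift is locally bounded, so the solution is strong, by \cite{Ver} applied in charts.

We also use the \emph{repelled process} $(Z_u)_{u\ge\eps}$, which has generator $\frac12\Delta+\nabla f/u$. When $Z_\eps=y$, we denote its law and expectation by $\hat\Pb_{\eps,y}$ and $\hat\E_{\eps,y}$.

\subsubsection{Radial Process}
Kendall's formula \cite{Ke} gives, for Brownian motion,
\begin{equation}\label{eq:kendall}
\dd f(X_t)=\dd N_t+\tfrac d2\,\dd t-\dd K_t,\qquad
\dd K_t=\tfrac12(d-\Delta f)(X_t)\,\dd t+r(X_t)\,\dd L_t .
\end{equation}
Here $N$ is the It\^o integral of $\nabla f$, so that $\dd\langle N\rangle_t=r(X_t)^2\dd t$. The local time $L$ is a continuous nondecreasing additive functional that increases only on $\Cut(v)$. By \eqref{eq:local} and \eqref{eq:growth},
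\begin{equation}\label{eq:K}
\dd K_t\ge-\tfrac a2r^2\,\dd t\quad\text{always},\qquad
|\dd K_t|\le c_0r^2\,\dd t\quad\text{while the path is in }\cB_{\delta_0}.
\end{equation}
By Girsanov's theorem up to exit times of balls, \eqref{eq:kendall} also holds for $Y$ and $Z$, with the additional drifts $-2f/(T-t)$ and $2f/u$. For all three processes the drift of $f$ is at most $C(1+f)$ on compact time intervals, so none of them explodes.

The weight is the path functional
\begin{equation}\label{eq:phi}
\varphi_t=\exp\int_0^t\frac{\dd K_s}{T-s}.
\end{equation}
If $\Theta$ is the Jacobian determinant of $\Exp_v$, then $\frac12(d-\Delta f)=r\,\partial_r\log\Theta^{-1/2}$ off the cut locus. Thus \eqref{eq:phi} is the weight of \cite{JJS}, with the powers of $r$ and $\Theta$ written as in \cite{JHJS,Th}. By the Markov property, given $\cF_t$, the pair $(Y_{t+\cdot},\varphi_{t+\cdot}/\varphi_t)$ is distributed as $(Y,\varphi)$ under $\Qb^{T-t}_{Y_t}$.

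\subsubsection{Girsanov Change of Measure}
Since there is no explosion, the Girsanov exponentials are true martingales. The density of $\Qb^T_x$ with respect to $\Pb_x$ on $\cF_t$ is
\[
\cD_t=\exp\Big(-\int_0^t\frac{\dd N_s}{T-s}-\int_0^t\frac{f(X_s)}{(T-s)^2}\,\dd s\Big).
\]
Expanding $f(X_t)/(T-t)$ by \eqref{eq:kendall} gives
\begin{equation}\label{eq:D}
\cD_t=\Big(\frac T{T-t}\Big)^{d/2}\exp\Big(\frac{f(X_0)}T-\frac{f(X_t)}{T-t}\Big)\varphi_t^{-1}
=\frac{q_{T-t}(X_t)}{q_T(x)\,\varphi_t}.
\end{equation}
Next, let $\hat X$ be a Brownian motion indexed by $[\eps,T]$. The law of $Z$ on this interval has density $\hat\cD=\exp(\int_\eps^Tu^{-1}\dd N_u-\int_\eps^Tu^{-2}f(\hat X_u)\,\dd u)$ with respect to that of $\hat X$. Expanding $f(\hat X_u)/u$ gives
\begin{equation}\label{eq:Dhat}
\hat\cD=\Big(\frac\eps T\Big)^{d/2}\exp\Big(\frac{f(\hat X_T)}T-\frac{f(\hat X_\eps)}\eps+\Lambda\Big),
\qquad \Lambda:=\int_\eps^T\frac{\dd K_u}u .
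\end{equation}

\subsubsection{A Sharp Delyon--Hu Theorem}
We can now state the main result. Its last part concerns the truncated second moment
\[
U^T_x(\ell)=\E^T_x[\varphi_T^2;\ \log\varphi_T\le\ell].
\]

\begin{theorem}\label{thm:main}
Let $M$ be a connected Lie group with a left-invariant metric or, more generally, a complete connected manifold satisfying \eqref{eq:growth}. Let $x\in M$ and $T>0$.
\begin{enumerate}
\item[(i)] As $t\uparrow T$, almost surely $Y_t\to v$ and $\varphi_t\to\varphi_T\in(0,\infty)$. The weights converge in $L^\alpha$ for every $1\le\alpha<2$, and
\begin{equation}\label{eq:upper}
\E^T_x[(\varphi_T\wedge\lambda)^2]\le C(\log\lambda)^d,\qquad\lambda\ge2,
\end{equation}
with $C$ locally uniform in $x$. For every measurable $F\ge0$ on $C([0,T],M)$,
\begin{equation}\label{eq:DH}
\E[F(X)\mid X_0=x,\ X_T=v]=\frac{q_T(x)}{p_T(x,v)}\,\E^T_x[F(Y)\varphi_T].
\end{equation}
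\item[(ii)] If $M$ is not contractible, then $\E^T_x[\varphi_T^\alpha]=\infty$ for every $\alpha>2$.
\item[(iii)] If $M$ is compact, then $\E^T_x[\varphi_T^2]=\infty$. More precisely, as $\ell\to\infty$,
\begin{equation}\label{eq:pointwise}
U^T_x(\ell)\asymp\ell^d,\qquad \frac{U^T_x(\ell+w)}{U^T_x(\ell)}\to1\quad\text{for every }w>0,
\end{equation}
and, with the constant $\kappa=\kappa(M,v)\in(0,\infty)$ defined in \eqref{eq:kappa},
\begin{equation}\label{eq:average}
\int_MU^T_y(\ell)\,\dd y\sim\kappa\,(T\ell)^d .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) consists of Lemmas~\ref{lem:upper} and~\ref{lem:conv}. Part (ii) is Lemma~\ref{lem:critical}. Part (iii) consists of Lemmas~\ref{lem:average} and~\ref{lem:pointwise}. \qed
\end{proof}

Part (ii) covers, for example, $\mathrm{SE}(m)$, $\mathrm{SL}(m,\R)$ and $\mathrm{GL}^+(m)$ for $m\ge2$. It fails without its hypothesis: on a Cartan--Hadamard manifold $L=0$ and $\Delta f\ge d$, so $\varphi_T\le1$. The theorem does not decide the case $\alpha=2$ for noncompact $M$.

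We begin with an exponential form of the radial moment bound in \cite{Th}. Put $b_T=e^{aT}$ and $I=\int_0^Tr(Y_t)^2(T-t)^{-1}\dd t$.

\begin{lemma}\label{lem:radial}
There is $A\ge1$, depending only on $d$, such that for $0<\eps\le T$, $\delta>0$ and $0\le\theta\le1/(4Tb_T)$,
\begin{align}
\Qb^T_x\Big(\sup_{T-\eps\le t<T}r(Y_t)\ge\delta\Big)&\le A\exp\Big(\frac{r(x)^2}{4T}-\frac{\delta^2}{4b_T\eps}\Big),\label{eq:tail}\\
\E^T_x[e^{\theta I}]&\le\exp\big(\theta b_T(r(x)^2+4T\log A)\big).\label{eq:I}
\end{align}
In particular, $\E^T_x[I]\le b_T(r(x)^2+4T\log A)$.
\end{lemma}

\begin{proof}
Let $w_t=\max(T-t,\eps)$ and $R_t=e^{-at}r(Y_t)^2/w_t$. By \eqref{eq:kendall} and \eqref{eq:K}, the finite variation part of $\dd r(Y_t)^2$ is at most $(d+ar^2-2r^2/(T-t))\,\dd t$. Hence that of $\dd R_t$ is at most $(d-R_t)\,\dd t/w_t$, and $\dd\langle R\rangle_t\le4R_t\,\dd t/w_t$. For $H=e^{R/4}$, the finite variation part of $\dd H_t$ is therefore at most
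\[
H_t\Big(\frac d4-\frac{R_t}8\Big)\frac{\dd t}{w_t}\le(A_0-H_t)\frac{\dd t}{w_t},
\qquad A_0=\sup_{z\ge0}e^{z/4}\Big(1+\frac d4-\frac z8\Big).
\]
Thus $(H_t-A_0)/(T-t)$ is a local supermartingale on $[0,T-\eps]$, and $H_t-A_0t/\eps$ is one on $[T-\eps,T)$. Both are bounded below, so both are supermartingales. For every stopping time $\tau$ with values in a compact subset of $[T-\eps,T)$, it follows that
\begin{equation}\label{eq:H}
\E^T_x[H_\tau]\le2A_0+H_0\le Ae^{r(x)^2/(4T)},\qquad A=2A_0+1 .
\end{equation}
Stopping when $r(Y_t)\ge\delta'$ and letting $\delta'\uparrow\delta$ gives \eqref{eq:tail}.

Taking $\tau=t$ and $\eps=T-t$ in \eqref{eq:H} bounds the expectation of $\exp(r(Y_t)^2/(4b_T(T-t)))$. Jensen's inequality for $\dd t/T$ then gives $\E^T_x[e^{I/(4Tb_T)}]\le Ae^{r(x)^2/(4T)}$. The remaining assertions follow from this by Jensen's inequality for $\Qb^T_x$. \qed
\end{proof}

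By \eqref{eq:tail}, $Y_t\to v$ almost surely. Since $I<\infty$ and $Y$ eventually stays in $\cB_{\delta_0}$, \eqref{eq:K} shows that $\log\varphi_t$ has a finite limit $\log\varphi_T$.

We record two further consequences for a horizon $\eps\le T$. By \eqref{eq:K} we have $\log\varphi_\eps\ge-aI/2$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E^\eps_y[\varphi_\eps]\ge e^{-C(1+r(y)^2)},\qquad y\in M,\ 0<\eps\le T.
\end{equation}
Let $\Gamma_\delta$ be the event that the whole path stays in $\cB_\delta$, where $\delta\le\delta_0$. On this event $|\log\varphi_\eps|\le c_0I$. By \eqref{eq:I}, there is $\eps_0>0$ such that
\begin{equation}\label{eq:short}
\E^\eps_y[\varphi_\eps^3;\ \Gamma_\delta]\le C\,\mathbf 1_{\cB_\delta}(y),\qquad y\in M,\ 0<\eps\le\eps_0 .
\end{equation}

The next lemma is the central identity. In the absence of local time, $\varphi_t^2(1-t/T)^d$ is the exponential of the integrated divergence of the guiding drift, so the lemma is a stochastic form of Liouville's formula. Its proof uses the time reversal of additive functionals of a symmetric diffusion, in the manner of Lyons and Zheng \cite{LZ}.

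\begin{lemma}\label{lem:dual}
For $0<\eps<T$ and measurable $F\ge0$ on $M\times M\times\R$,
\begin{equation}\label{eq:dual}
\int_M\E^T_x\big[\varphi_{T-\eps}^2F(x,Y_{T-\eps},\log\varphi_{T-\eps})\big]\dd x
=\Big(\frac T\eps\Big)^d\int_M\hat\E_{\eps,y}\big[F(Z_T,y,\Lambda)\big]\dd y .
\end{equation}
In particular, $\int_M\E^T_x[\varphi_t^2]\,\dd x=\Vol(M)\,(T/(T-t))^d$ for $t<T$.
\end{lemma}

\begin{proof}
Work under the $\sigma$-finite measure $\Pb_{\Vol}=\int\Pb_x\,\dd x$ on paths indexed by $[0,T-\eps]$, and put $\hat X_u=X_{T-u}$. As $p_t$ is symmetric, $\hat X$ is a Brownian motion on $[\eps,T]$ with initial measure $\Vol$. We claim that
\begin{equation}\label{eq:even}
\Lambda(\hat X)=\log\varphi_{T-\eps}(X)\qquad\Pb_{\Vol}\text{-almost everywhere}.
\end{equation}
By mollifying in charts, choose smooth $f_j\to f$ locally uniformly, with $\nabla f_j$ locally uniformly bounded and $\nabla f_j\to\nabla f$ off $\Cut(v)$. Let $K^j_t=\frac12\int_0^t(d-\Delta f_j)(X_s)\,\dd s$. It\^o's formula for $f_j$ and \eqref{eq:kendall} show that $K^j\to K$ uniformly on $[0,T-\eps]$, in $\Pb_x$-probability for every $x$. The convergence then holds in probability under any probability measure equivalent to $\Pb_{\Vol}$, and likewise for $\hat X$. For each $j$, the substitution $u=T-s$ gives
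\[
\int_\eps^T\frac{\dd K^j_u(\hat X)}u=\int_0^{T-\eps}\frac{\dd K^j_s(X)}{T-s}.
\]
Integrating by parts and letting $j\to\infty$ proves \eqref{eq:even}.

Now \eqref{eq:D}, \eqref{eq:Dhat} and \eqref{eq:even} give $\varphi_{T-\eps}^2\cD_{T-\eps}=(T/\eps)^d\hat\cD$. Multiply by $F(X_0,X_{T-\eps},\log\varphi_{T-\eps})$ and integrate against $\Pb_{\Vol}$. \qed
\end{proof}

To treat a fixed starting point, let $g\ge0$ be bounded and measurable with compact support. The measures $\int g(y)\hat\Pb_{\eps,y}(Z_u\in\cdot)\,\dd y$, for $u>\eps$, solve the equation $\partial_u\rho=\frac12\Delta\rho-u^{-1}\mathrm{div}(\rho\nabla f)$ in the sense of distributions. Its drift is locally bounded. Hence these measures have a jointly continuous density $\rho_u(x)$, which satisfies the parabolic Harnack inequality (\cite{AS} and \cite[Chapters 6 and 8]{BKRS}). That is, for compact $W\subset M$ and $0<u_0<u_1$,
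\begin{equation}\label{eq:harnack}
\sup_W\rho_{u_0}\le C(W,u_0,u_1)\inf_W\rho_{u_1}\qquad\text{whenever }\eps\le u_0/2 .
\end{equation}
The constant is independent of $g$ and $\eps$, because the equation on $(u_0/2,\infty)\times M$ does not involve them.

\begin{lemma}\label{lem:kernel}
Let $W$ be compact with positive volume, and let $0<u_0<T$. There are constants $C,c$, independent of $g$, $\eps$ and $x\in W$, such that
\begin{align}
\E^T_x[\varphi_{T-\eps}^2g(Y_{T-\eps})]&\le C\eps^{-d}\int_Mg\,\dd y&&\text{if }\eps\le T/2,\label{eq:kup}\\
\E^T_x[\varphi_{T-\eps}^2g(Y_{T-\eps})]&\ge c\,\eps^{-d}\int_W\rho_{u_0}\,\dd y&&\text{if }\eps\le u_0/2.\label{eq:klow}
\end{align}
\end{lemma}

\begin{proof}
Denote the expectation by $m_T(x)$. By Lemma~\ref{lem:dual}, $m_T=(T/\eps)^d\rho_T$ almost everywhere, for each $T>\eps$. For $0<s<T-\eps$ the law of $Y_s$ is absolutely continuous, so
\[
\E^T_x\big[(\varphi_{T-\eps}/\varphi_s)^2g(Y_{T-\eps})\,\big|\,\cF_s\big]=\Big(\frac{T-s}\eps\Big)^d\rho_{T-s}(Y_s).
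\]
Multiply by $\varphi_s^2$, take expectations and let $s\downarrow0$. Fatou's lemma gives $m_T(x)\ge(T/\eps)^d\rho_T(x)$. Now multiply by $\mathbf 1_{\{\dist(Y_s,x)\le1\}}$ instead. Fatou's lemma on the left and bounded convergence on the right give the opposite inequality. Thus $m_T(x)=(T/\eps)^d\rho_T(x)$ for \emph{every} $x$.

Apply \eqref{eq:harnack} to the pairs of times $(T,2T)$ and $(u_0,T)$, and use $\int\rho_{2T}=\int g$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
The bound \eqref{eq:upper} holds, locally uniformly in $x$.
\end{lemma}

\begin{proof}
Let $\eps\le\min(\eps_0,T/2)$, and split according to whether $Y$ stays in $\cB_{\delta_0}$ during $[T-\eps,T]$. By \eqref{eq:tail}, the Markov property, \eqref{eq:short} and \eqref{eq:kup},
\begin{align*}
\E^T_x[(\varphi_T\wedge\lambda)^2]
&\le C\lambda^2e^{-c/\eps}+C\,\E^T_x[\varphi_{T-\eps}^2;\ Y_{T-\eps}\in\cB_{\delta_0}]\\
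&\le C\lambda^2e^{-c/\eps}+C\eps^{-d}.
\end{align*}
For large $\lambda$, take $\eps=c/(2\log\lambda)$. For the remaining $\lambda\ge2$, enlarge $C$. \qed
\end{proof}

\begin{lemma}\label{lem:conv}
We have $\varphi_t\to\varphi_T$ in $L^\alpha$ for $1\le\alpha<2$, and \eqref{eq:DH} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:upper}, $\Qb^T_x(\varphi_T\ge\lambda)\le C\lambda^{-2}(\log\lambda)^d$. Hence $\varphi_T\in L^{\alpha'}$ for any $\alpha'\in(\alpha,2)$. The Markov property and \eqref{eq:jensen} give
\[
\sup_{T-\eps\le t<T}\varphi_t\le\exp\Big(C+C\sup_{T-\eps\le t<T}r(Y_t)^2\Big)\,\sup_{t<T}\E^T_x[\varphi_T\mid\cF_t].
\]
The last factor is in $L^{\alpha'}$ by Doob's inequality. By \eqref{eq:tail}, the first factor has any prescribed finite moment once $\eps$ is small enough. H\"older's inequality puts the left side in $L^\alpha$, and dominated convergence proves the first assertion.

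By \eqref{eq:D}, $q_T(x)\E^T_x[\varphi_t]=\int p_t(x,y)q_{T-t}(y)\,\dd y$. As $t\uparrow T$, the function $q_{T-t}$ is an approximate identity at $v$ on $\cB_{\delta_0}$, and it tends to zero uniformly elsewhere. Therefore
\begin{equation}\label{eq:heat}
p_T(x,v)=q_T(x)\,\E^T_x[\varphi_T]\qquad\text{for all }x,T.
\end{equation}
The Markov property now gives $\E^T_x[\varphi_T\mid\cF_t]=\varphi_t\,p_{T-t}(Y_t,v)/q_{T-t}(Y_t)$. By \eqref{eq:bridge} and \eqref{eq:D}, the two probability measures in \eqref{eq:DH} agree on $\cF_t$ for every $t<T$. These $\sigma$-fields generate the Borel sets of $C([0,T],M)$. \qed
\end{proof}

\begin{lemma}\label{lem:critical}
If $M$ is not contractible, then $\E^T_x[\varphi_T^\alpha]=\infty$ for all $\alpha>2$.
\end{lemma}

\begin{proof}
A point is critical for $r$, in the sense of Grove and Shiohama, if all one-sided directional derivatives of $r$ there are nonpositive. If no point other than $v$ is critical, then $M$ is contractible by the isotopy lemma \cite{Gr}. So there is a critical point $z\ne v$.

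Put $h=h_z$. Let $O$ be a geodesically convex ball about $z$ of radius $\eta<r(z)/2$, with $h$ smooth near $\bar O$. Squared distances are locally semiconcave, so there is $k>0$ such that $f(\gamma(s))-ks^2/2$ is concave along unit speed geodesics $\gamma$ in $O$. For $y\in O\setminus\Cut(v)$, this gives
\[
f(y)\le f(z)+kh(y),\qquad f(z)\le f(y)-\langle\nabla f,\nabla h\rangle(y)+kh(y),
\]
where the first inequality uses that $z$ is critical. Hence $\langle\nabla f,\nabla h\rangle\le2kh$ on $O$.

We show that $Z$ stays in $O$ with probability at least a power of $\eps$. Let $\eps$ be small, let $h(y)\le\eps$, and let $\tau$ be the exit time from $O$. Obtain $\tilde\Pb$ from $\hat\Pb_{\eps,y}$ by adding the drift $-k\nabla h/u$ until time $\tau$. Under $\tilde\Pb$, the drift of $h(Z)$ before $\tau$ is
\[
\tfrac12\Delta h+u^{-1}\big(\langle\nabla f,\nabla h\rangle-2kh\big)\le C.
\]
Thus $\tilde\E[h(Z_{u\wedge\tau})]\le C_1u$, with $C_1$ independent of $\eps$ and $y$. Fix $u_0\in(0,T)$ with $C_1u_0\le\eta^2/4$. Then $\tilde\Pb(\tau>u_0)\ge1/2$. The relative entropy of $\tilde\Pb$ with respect to $\hat\Pb_{\eps,y}$ on $[\eps,u_0]$ is
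\[
\mathrm{Ent}=k^2\,\tilde\E\int_\eps^{u_0\wedge\tau}\frac{h(Z_u)}{u^2}\,\dd u\le k^2C_1\log\frac{u_0}\eps .
\]
For any event $J$ up to time $u_0$, the entropy inequality states that $\tilde\Pb(J)\log(1/\hat\Pb_{\eps,y}(J))\le\mathrm{Ent}+\log2$. Hence
\[
\hat\Pb_{\eps,y}(\tau>u_0)\ge\tfrac14(\eps/u_0)^{2k^2C_1}.
\]

Apply \eqref{eq:klow} with $W=\bar O\cup\{x\}$ and $g=\mathbf 1_{\{h\le\eps\}}$, whose integral is at least $c\eps^{d/2}$. Together with \eqref{eq:jensen} and the Markov property, it gives, for some finite $m$ and all small $\eps$,
\[
\E^T_x[\varphi_T^2;\ Y_{T-\eps}\in O]\ge c\,\E^T_x[\varphi_{T-\eps}^2;\ Y_{T-\eps}\in O]\ge c\,\eps^m .
\]
On $O$ we have $r\ge r(z)/2$. By H\"older's inequality and \eqref{eq:tail}, the left side is therefore at most $C\|\varphi_T\|_\alpha^2\,e^{-c(1-2/\alpha)/\eps}$. Letting $\eps\downarrow0$ shows that $\|\varphi_T\|_\alpha=\infty$. \qed
\end{proof}

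For the rest of this section, $M$ is compact. By Hessian comparison, there is one $k>0$ such that $h_z(\gamma(s))-ks^2/2$ is concave for all $z\in M$ and all unit speed geodesics $\gamma$. We identify the limit of the repelled process with the gradient flow of $f$, continued through the cut locus (cf.\ \cite{ACNS}). We use its description by variational inequalities \cite{AGS}: a Lipschitz curve $\gamma:[0,\infty)\to M$ is a \emph{gradient curve} if, for all $z\in M$ and $s'<s$,
\begin{equation}\label{eq:evi}
h_z(\gamma_s)-h_z(\gamma_{s'})\le\int_{s'}^s\big(f(\gamma_t)-f(z)+kh_z(\gamma_t)\big)\,\dd t .
\end{equation}

\begin{lemma}\label{lem:flow}
Each $y\in M$ is the starting point of a unique gradient curve $s\mapsto\Phi_s(y)$. The function
\[
S(y)=f(y)+\int_0^\infty e^{-s}f(\Phi_s(y))\,\dd s
\]
is continuous, and $\eps\Lambda\to S(y)$ in $\hat\Pb_{\eps,y}$-probability as $\eps\downarrow0$. There is a continuous function $\hat S$ on $T_vM$, positively homogeneous of degree one and positive away from $0$, such that $S(\Exp_v\xi)=\hat S(\xi)$ whenever $r(\Exp_v\xi)=|\xi|$.
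\end{lemma}

\begin{proof}
Let $\gamma,\gamma'$ be gradient curves. Apply \eqref{eq:evi} to each, with $z$ the current position of the other. When the two inequalities are added, the terms containing $f$ cancel. By the standard doubling of variables \cite[Lemma 4.3.4]{AGS}, the derivative of $\frac12\dist(\gamma_s,\gamma'_s)^2$ is at most $k\dist(\gamma_s,\gamma'_s)^2$ almost everywhere. Thus $\dist(\gamma_s,\gamma'_s)\le e^{ks}\dist(\gamma_0,\gamma'_0)$. This proves uniqueness. Once existence is known, it also gives the semigroup property of $\Phi$ and the continuity of $S$.

The process $\gamma^\eps_s=Z_{\eps e^s}$ has generator $\frac12\eps e^s\Delta+\nabla f$. Its drift is bounded and its noise vanishes as $\eps\downarrow0$. Its laws are therefore tight for locally uniform convergence, and all limit points are carried by Lipschitz curves. At a point $y'\notin\Cut(v)\cup\Cut(z)$, we have $\nabla h_z(y')=-\Log_{y'}z$. Semiconcavity of $f$ along the geodesic from $y'$ to $z$ gives
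\[
\langle\nabla f,\nabla h_z\rangle(y')\le f(y')-f(z)+kh_z(y'),
\]
and $\Delta h_z(y')\le kd$. Apply Kendall's formula to $h_z(\gamma^\eps)$ and discard the nonpositive local time term. This gives \eqref{eq:evi} for $\gamma^\eps$ up to two errors: a term at most $kd\eps e^s/2$, and an increment of a martingale with quadratic variation at most $C\eps e^s$. Every limit point therefore satisfies \eqref{eq:evi} almost surely, first for a countable dense set of $z$ and then for all $z$. This proves existence. It also shows that $\gamma^\eps\to\Phi(y)$ locally uniformly in probability.

Expanding $f(Z_u)/u$ by \eqref{eq:kendall}, with the additional drift $2f/u$, gives
\[
\eps\Lambda=f(y)+\int_0^{\log(T/\eps)}e^{-s}f(\gamma^\eps_s)\,\dd s
-\frac{\eps f(Z_T)}T+\frac{d\eps}2\log\frac T\eps+\eps\int_\eps^T\frac{\dd N_u}u ,
\]
where $N$ is now the martingale part of $f(Z)$. The function $f$ is bounded and the last term has variance at most $C\eps$. Hence $\eps\Lambda\to S(y)$ in probability.

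Finally, let $y=\Exp_v\xi$ and $y'=\Exp_v(e^s\xi)$, where $s>0$ and $r(y')=e^s|\xi|$. The drift is smooth off the cut locus, so $\Phi_t(y)=\Exp_v(e^t\xi)$ for $t\le s$. Using $f(y')=e^{2s}f(y)$ and the semigroup property, we get
\[
S(y)=f(y)+(e^s-1)f(y)+e^{-s}\big(S(y')-f(y')\big)=e^{-s}S(y').
\]
This gives the homogeneous function $\hat S$. It is positive away from $0$ because $S\ge f$. \qed
\end{proof}

The constant in Theorem~\ref{thm:main} is the Euclidean volume
\begin{equation}\label{eq:kappa}
\kappa=\big|\{\xi\in T_vM:\ \hat S(\xi)\le1\}\big| .
\end{equation}
Since $S\ge f$, the set $\{S\le\beta\}$ lies within distance $\sqrt{2\beta}$ of $v$. By homogeneity, $\Vol\{S=\beta\}=0$ for small $\beta>0$, and $\beta^{-d}\Vol\{S<\beta\}\to\kappa$ as $\beta\downarrow0$.

\begin{lemma}\label{lem:average}
If $M$ is compact, then \eqref{eq:average} holds.
\end{lemma}

\begin{proof}
Fix $\delta\le\delta_0$ and $0<\beta<\delta^2/(8b_T)$, and put $\eps=\beta/\ell$. By \eqref{eq:tail}, the paths that do not stay in $\cB_\delta$ during $[T-\eps,T]$ contribute at most $C\exp(2\ell-\delta^2\ell/(4b_T\beta))=o(1)$ to $\int U^T_x(\ell)\,\dd x$. By the Markov property and Lemma~\ref{lem:dual}, the other paths contribute
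\begin{equation}\label{eq:good}
\Big(\frac{T\ell}\beta\Big)^d\int_{\cB_\delta}(\hat\E_{\eps,y}\otimes\E^\eps_y)\big[\varphi_\eps^2;\ \Gamma_\delta,\ \eps\Lambda+\eps\log\varphi_\eps\le\beta\big]\,\dd y .
\end{equation}
Here $\Lambda$ belongs to the first factor, and $\varphi_\eps$ and $\Gamma_\delta$ to the second.

Fix $y\in\cB_\delta$ with $S(y)\ne\beta$, and let $\eps\downarrow0$. On $\Gamma_\delta$ we have $\eps|\log\varphi_\eps|\le\eps c_0I$, which tends to zero in $L^1$. By \eqref{eq:short}, the variables $\varphi_\eps^2\mathbf 1_{\Gamma_\delta}$ are uniformly integrable. Lemma~\ref{lem:flow} therefore shows that the integrand in \eqref{eq:good} equals
\[
\mathbf 1_{\{S(y)<\beta\}}\,\E^\eps_y[\varphi_\eps^2;\ \Gamma_\delta]+o(1).
\]
Now use Lemma~\ref{lem:radial} with horizon $\eps$, noting that $b_\eps\to1$ and $r(y)<\delta$. It gives $\Qb^\eps_y(\Gamma_\delta)\to1$ and
\begin{align*}
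\E^\eps_y[\varphi_\eps^2;\ \Gamma_\delta]&\le\E^\eps_y[e^{2c_0I}]\le e^{2c_0\delta^2}+o(1),\\
\E^\eps_y[\varphi_\eps^2;\ \Gamma_\delta]&\ge e^{-2c_0\E^\eps_y[I]}-\Qb^\eps_y(\Gamma_\delta^c)\ge e^{-2c_0\delta^2}-o(1).
\end{align*}
The integrand in \eqref{eq:good} is uniformly bounded by \eqref{eq:short}. Hence every limit point of $(T\ell)^{-d}\int U^T_x(\ell)\,\dd x$ lies within a factor $e^{\pm2c_0\delta^2}$ of $\beta^{-d}\Vol\{S<\beta\}$. Let $\beta\downarrow0$ and then $\delta\downarrow0$. \qed
\end{proof}

\begin{lemma}\label{lem:pointwise}
If $M$ is compact, then \eqref{eq:pointwise} holds for every $x$.
\end{lemma}

\begin{proof}
Put $\chi=\varphi_{3T/4}$ and $\bar U(\ell)=\int U^{T/4}_y(\ell)\,\dd y$. Lemma~\ref{lem:kernel}, with $W=M$, $u_0=T/2$ and $\eps=T/4$, gives
\begin{equation}\label{eq:two}
c\int g\,\dd y\le\E^T_x[\chi^2g(Y_{3T/4})]\le C\int g\,\dd y .
\end{equation}
In particular, $\chi\in L^2$. By Lemmas~\ref{lem:upper} and~\ref{lem:average}, $U^{T/4}_y(\ell)\le C(1+\ell_+)^d$ for all $y\in M$ and $\ell\in\R$, and $\bar U(\ell)\sim\kappa(T\ell/4)^d$. The Markov property gives
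\begin{align*}
U^T_x(\ell)&\ge\E^T_x\big[\chi^2U^{T/4}_{Y_{3T/4}}(\ell/2);\ \log\chi\le\ell/2\big]\\
&\ge c\,\bar U(\ell/2)-C(1+\ell)^d\,\E^T_x[\chi^2;\ \log\chi>\ell/2].
\end{align*}
The last expectation tends to zero. With Lemma~\ref{lem:upper}, this proves $U^T_x(\ell)\asymp\ell^d$.

Fix $\eta\in(0,1)$. For $\ell\ge1$, conditioning at time $3T/4$ gives
\begin{multline*}
\E^T_x[\varphi_T^2;\ \log\varphi_T\le2\ell,\ |\log\chi|>\eta\ell]\\
\le C\ell^d\,\E^T_x\big[\chi^2(1+(\log\chi)_-)^d;\ |\log\chi|>\eta\ell\big]=o(\ell^d).
\end{multline*}
If instead $|\log\chi|\le\eta\ell$ and $\ell<\log\varphi_T\le\ell+w$, then $(1-\eta)\ell<\log(\varphi_T/\chi)\le(1+\eta)\ell+w$. So \eqref{eq:two} gives
\begin{align*}
U^T_x(\ell+w)-U^T_x(\ell)&\le C\big[\bar U((1+\eta)\ell+w)-\bar U((1-\eta)\ell)\big]+o(\ell^d)\\
&\le(C\eta+o(1))\,\ell^d,
\end{align*}
with $C$ independent of $\eta$. Letting $\eta\downarrow0$ proves the second assertion. \qed
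\end{proof}

\section{Importance Sampling and the Heat Kernel on $\SO(3)$}\label{sec:is}

We turn to the estimators built from independent exact copies $(Y^i,\varphi^i_T)$ of $(Y,\varphi_T)$. For a bounded measurable functional $F$, formulas \eqref{eq:heat} and \eqref{eq:DH} lead to
\[
\hat p_n=\frac{q_T(x)}n\sum_{i=1}^n\varphi^i_T,\qquad
\hat F_n=\frac{\sum_{i=1}^nF(Y^i)\varphi^i_T}{\sum_{i=1}^n\varphi^i_T}.
\]

\subsubsection{Rate of Convergence}
Theorem~\ref{thm:main} bounds the error of both estimators. In the compact case, it also determines the order of the error of $\hat p_n$.

\begin{corollary}\label{cor:mc}
In the setting of Theorem~\ref{thm:main}, for $n\ge2$ and $|F|\le1$,
\[
\E\big|\hat p_n-p_T(x,v)\big|+\E\Big|\hat F_n-\int F\,\dd\Pb^T_{x,v}\Big|\le C\,\frac{(\log n)^{d/2}}{\sqrt n}.
\]
If $M$ is compact, there are deterministic $\sigma_n\asymp(\log n)^{d/2}$ such that
\[
\sqrt n\,\big(\hat p_n-p_T(x,v)\big)/\sigma_n\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.
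\]
The same limit holds with $\sigma_n$ replaced by the sample standard deviation of the variables $q_T(x)\varphi^i_T$.
\end{corollary}

\begin{proof}
Write $\varphi_T=(\varphi_T\wedge n)+(\varphi_T-n)_+$. By \eqref{eq:upper}, the first term has second moment at most $C(\log n)^d$. The second has mean at most $C\int_n^\infty\lambda^{-2}(\log\lambda)^d\,\dd\lambda\le C(\log n)^d/n$. Hence
\[
e_n(F):=\Big|\frac1n\sum_{i=1}^nF(Y^i)\varphi^i_T-\E^T_x[F(Y)\varphi_T]\Big|
\]
has mean at most $Cn^{-1/2}(\log n)^{d/2}$. The error of $\hat p_n$ is $q_T(x)e_n(1)$. Since $|\hat F_n|\le1$, the error of $\hat F_n$ is at most $(e_n(F)+e_n(1))/\E^T_x[\varphi_T]$.

Now let $M$ be compact. By \eqref{eq:pointwise}, the function $V(\lambda)=\E^T_x[\varphi_T^2;\ \varphi_T\le\lambda]$ is slowly varying and tends to infinity. By \cite[Section XVII.5]{Fe}, $\varphi_T$ is then in the domain of attraction of the normal law. The centred sums divided by $s_n$ converge to $\mathcal N(0,1)$, where $s_n\to\infty$ and $nV(s_n)/s_n^2\to1$. As $V(\lambda)\asymp(\log\lambda)^d$, we have $s_n^2\asymp n(\log n)^d$. Take $\sigma_n=q_T(x)s_n/\sqrt n$. Finally, Student's statistic is asymptotically standard normal for every centred law in this domain of attraction \cite{GGM}. \qed
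\end{proof}

\subsubsection{Heat Kernel Estimation on $\SO(3)$}
The likelihood used for metric estimation in \cite{JJS} is computed from a time-discretized version of $\hat p_n$ on $\SO(3)$. For every left-invariant metric, Corollary~\ref{cor:mc} shows that the continuous-time estimator has error of exact order $n^{-1/2}(\log n)^{3/2}$. It does not attain the rate $n^{-1/2}$, but the usual studentized confidence intervals remain asymptotically valid.

For a bi-invariant metric of diameter $D$, the constant $\kappa$ is explicit. The cut locus is $\{r=D\}$, and it consists of maxima of $f$. The constant curve at such a point satisfies \eqref{eq:evi}, so $S=D^2$ there. Lemma~\ref{lem:flow} gives $\hat S(\xi)=D|\xi|$, and hence $\kappa=4\pi/(3D^3)$. Since $\Vol(\SO(3))=8D^3/\pi$, a Haar-distributed starting point satisfies
\[
\E[\varphi_T^2;\ \varphi_T\le\lambda]\sim\frac{\pi^2T^3}{6D^6}\,(\log\lambda)^3,\qquad\lambda\to\infty .
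\]

\end{document}
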